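\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ss}{S^{\star}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Sharp Sample-Size Thresholds for Computing the\\ Minimum Covariance Determinant via Iterative Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum covariance determinant (MCD) estimator is computed in practice by FAST-MCD, an iterative trimming method that stops at a local solution. A long-standing question, going back to Hawkins and Olive, is whether such a solution is consistent and whether it is equivalent to the MCD. We answer it for $n$ Gaussian samples in growing dimension $d$. The largest error of a solution at which the method can stop has order exactly $\sqrt{d/n}+\min\{1,d^{3/2}/n\}$, and the upper bound holds after logarithmically many iterations from every start. Thus consistency from all starts holds if and only if $n\gg d^{3/2}$, although the exact MCD only needs $n\gg d$. Below this threshold every run changes a vanishing fraction of its initial subset, and FAST-MCD with its usual random starts is inconsistent even on data without outliers. Equivalence to the MCD from all starts has a second threshold, at $n\asymp d^2$.
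\end{abstract}

\section{INTRODUCTION}

The subject of this paper is the algorithm behind the minimum covariance determinant (MCD) estimator of \citet{rousseeuw1985}. Given $n$ points in $\mathbb{R}^d$ and a size $h=\alpha n$, the MCD reports the mean and the covariance of the subset
\begin{equation}\label{mcd}
\hat S=\argmin_{S\subseteq[n],\,|S|=h}\det V_S ,
\end{equation}
where $V_S$ is the empirical covariance of the points in $S$. This problem is NP-hard \citep{bernholt2004}, so standard software runs FAST-MCD \citep{rousseeuw1999} instead. That method repeats a \emph{concentration step}: fit a mean and a covariance to the current subset, then keep the $h$ points nearest to the fit in Mahalanobis distance. It stops at a \emph{stable} subset, one that the step leaves unchanged.

The difference between a stable subset and $\hat S$ matters in theory and in practice. The limit theorems used for inference \citep{butler1993,cator2012} concern $\hat S$, which is not what users obtain. They also keep the dimension fixed, while a common rule of thumb for high-breakdown estimators asks for only five samples per dimension \citep{rousseeuw1990}.

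\citet{hawkins2002} drew attention to this gap by showing that resampling algorithms for high-breakdown regression can be inconsistent. Arguments of that kind cover a fixed number of concentration steps. They leave open whether the estimator obtained by iterating to convergence is consistent, and whether it is equivalent to the exact one; see \citet[Chapter 4]{olive2017} for the case of FAST-MCD.

We resolve both questions for Gaussian data when the dimension grows with the sample size. Measure the error by the Euclidean norm for the mean and the operator norm for the covariance. We show that, with high probability,
\[
\err(\hat S)\asymp\sqrt{\frac dn},\qquad\qquad
\max_{S\text{ stable}}\err(S)\asymp\sqrt{\frac dn}+\min\Big\{1,\frac{d^{3/2}}{n}\Big\},
\]
with no logarithmic factors. There are three regimes. For $d\ll n\ll d^{3/2}$, the MCD is consistent but FAST-MCD is not, because an entire run replaces only $o(n)$ points of its start. For $d^{3/2}\ll n\ll d^2$, every run is consistent, but some runs end at a slower rate than the MCD. For $n\gg d^2$, every run is within $o(\sqrt{d/n})$ of the MCD after logarithmically many steps.

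Our starting point is the analysis of iterative trimming by \citet{yuan2020}. They compare the selected subset with an oracle subset $\Ss$ of good points. A wrongly selected point has smaller current loss than a wrongly rejected one, and this exchange halves the error in each iteration up to a noise term. We use the same exchange, with $\Ss$ the $h$ points nearest to the true center. The quantity that we contract is a weighted distance from the subset to $\Ss$, chosen so that only $e^{O(k)}$ subsets lie within distance $k$. The same distance also determines the order of the MCD objective, and this yields the matching lower bounds.

\section{RELATED WORK}

\noindent{\bf Theory of the MCD.}
In fixed dimension, \citet{butler1993} proved consistency of the exact MCD at elliptical distributions and asymptotic normality of its location part. \citet{cator2012} proved a central limit theorem for both parts at general distributions, under uniqueness and nondegeneracy conditions. Recent papers study the choice of subset size \citep{li2026} and finite-sample calibration \citep{cerioli2026}.

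\noindent{\bf Concentration algorithms.}
Iterated Mahalanobis trimming appears in \citet{devlin1981}. \citet{rousseeuw1999} proved that it never increases the determinant and combined it with random starts, and \citet{hubert2012} proposed deterministic starts. \citet{lopuhaa1999} showed that one reweighting step does not improve the convergence rate of its input in fixed dimension. Our upper bounds hold for all starts at once, so they apply to each of these schemes.

\noindent{\bf Iterative trimming.}
Exchange arguments give linear convergence for regression with corruptions \citep{bhatia2015,shen2019}, and for mean estimation and regression with unequal noise levels \citep{yuan2020}. In those problems the loss uses a fixed metric. In the MCD the metric is learned from the selected points, which is the source of the term $d^{3/2}/n$.

\noindent{\bf Self-influence in high dimension.}
A point looks closer to a fit that was computed from it. \citet{hardin2005} studied how robust distances of points outside the MCD subset depart from their nominal law. For $k$-means, self-influence is known to create spurious fixed points of Lloyd's algorithm \citep{slonim2013,silva2025}. We determine the exact order of this effect for concentration steps.

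\section{CONVERGENCE OF CONCENTRATION STEPS}\label{upper}

Let $x_1,\dots,x_n$ be independent samples from $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ with $\Sigma\succ0$. For a subset $S$ of size $h=\alpha n$, write
\[
m_S=\frac1h\sum_{i\in S}x_i,\qquad V_S=\frac1h\sum_{i\in S}(x_i-m_S)(x_i-m_S)^T,\qquad D_S(x)=(x-m_S)^TV_S^{-1}(x-m_S).
\]
Let $\kappa$ be the usual consistency factor, namely the mean of $\chi^2_d/d$ conditioned to lie below its $\alpha$-quantile. The error of $S$ is
\[
\err(S)=\|\Sigma^{-1/2}(m_S-\mu)\|+\|\kappa^{-1}\Sigma^{-1/2}V_S\Sigma^{-1/2}-I\|_{\op}.
\]
The MCD and the concentration step are affine equivariant, so from now on $\mu=0$ and $\Sigma=I$. In these coordinates we put $\dist(S,S')=\|m_S-m_{S'}\|+\|V_S-V_{S'}\|_{\op}$.

\begin{assumption}\label{a1}
For a constant $\alpha_0\in(0,1/2)$, we have $\alpha\in[\alpha_0,1-\alpha_0]$ and $C_0d\le n\le e^{d/C_0}$, where $C_0=C_0(\alpha_0)$ is sufficiently large.
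\end{assumption}

The assumption allows the default choice $h=\lfloor(n+d+1)/2\rfloor$. It forces $d$ to be large, and hence $\kappa\in[1/2,1]$. It is in force throughout the paper.

\paragraph{Notations}
The letters $c,C$ stand for positive constants that depend only on $\alpha_0$ and may differ between occurrences; $C_0$ is chosen last. ``With high probability'' (w.h.p.) means with probability at least $1-e^{-cd}$. The sets $S,S',\dots$ always have size $h$, and $\sd$ is symmetric difference. Pairs consisting of a symmetric matrix and a vector carry the inner product $\langle(A,b),(A',b')\rangle=\tr(AA')+b^Tb'$ and its norm. We use Bernstein's inequality, the Vapnik--Chervonenkis (VC) and Dvoretzky--Kiefer--Wolfowitz (DKW) inequalities, and the usual bound on the norm of a Gaussian matrix without further comment.

\subsection{Concentration Step Algorithm}

Algorithm~\ref{alg} describes the iteration, and $S$ is stable if $\Phi(S)=S$. By Theorem 1 of \citet{rousseeuw1999}, $\det V_{\Phi(S)}\le\det V_S$, with equality only if the mean and covariance do not change. Almost surely there are no ties in the step and different subsets have different means. Hence every run reaches a stable subset, and $\hat S$ is stable.

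\begin{algorithm}[h]
\caption{Concentration Steps}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples $\{x_i\}_{i=1}^n$ and an initial subset $S_0$ of size $h$
\FOR{$t=0,1,2,\dots$}
\STATE Compute $m_{S_t}$ and $V_{S_t}$
\STATE $S_{t+1}\leftarrow\Phi(S_t):=\argmin_{|S|=h}\sum_{i\in S}D_{S_t}(x_i)$
\ENDFOR
\ENSURE $(m_{S_t},V_{S_t}/\kappa)$, once $S_{t+1}=S_t$ or after a prescribed number of rounds
\end{algorithmic}
\end{algorithm}

FAST-MCD uses \emph{elemental starts}. It draws $d+1$ indices at random and takes for $S_0$ the $h$ points nearest in Mahalanobis distance to the mean and covariance of those $d+1$ points. It tries a fixed number of starts, by default $500$, and reports the run with the smallest determinant. We study this raw estimator, with all steps applied to the full sample and without the optional final reweighting.

\subsection{Theoretical Guarantees}

Let $r_i=\|x_i\|^2$ and $t_i=(r_i-d)/\sqrt d$. Let $F$ and $F_n$ be the true and empirical distribution functions of the $t_i$. The density of $t_i$ is at most $C$. It tends locally uniformly to the density of $\mathcal N(0,2)$ as $d\to\infty$, so it is at least $c$ wherever $F\in[\alpha_0/4,1-\alpha_0/4]$.

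The oracle subset $\Ss$ consists of the $h$ points with smallest $r_i$. With $\tau=\max_{i\in\Ss}t_i$, define
\[
w(T)=\sum_{i\in T}|t_i-\tau|,\qquad k(S)=\sqrt{n\,w(S\sd\Ss)+nd}.
\]
The number $k(S)$ is our distance from $S$ to the oracle. Since $|S|=|\Ss|$,
\begin{equation}\label{excess}
\sum_{i\in S}r_i-\sum_{i\in\Ss}r_i=\sqrt d\,w(S\sd\Ss).
\end{equation}
All these objects depend only on the radii $r_i$. Given the radii, the $x_i$ are independent and uniform on their spheres.

We also need fits to smaller sets. For $|U|\le h$, let $(m_U,V_U)$ be the mean and covariance of the distribution that puts mass $1/h$ on each point of $U$ and spreads the remaining mass as $\mathcal N(0,I)$. Call a pair $(m,V)$ \emph{regular} if $\|m\|\le C$ and $cI\preceq V\preceq CI$. The first lemma collects the basic properties of the sample.

\begin{lemma}\label{typical}
W.h.p.\ the data matrix $X$ has $\|X\|_{\op}\le C\sqrt n$, every $(m_U,V_U)$ is regular, and
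\[
\max_i|r_i-d|\le\delta_0d,\qquad \sum_i|t_i|\le Cn,\qquad \sup|F_n-F|\le\sqrt{d/n}.
\]
Here $\delta_0>0$ can be any small constant fixed before $C_0$. In particular $|F(\tau)-\alpha|\le\sqrt{d/n}$, $|\tau|\le C$, and $k(S)\le Cn$ for all $S$.
\end{lemma}

\begin{proof}
The display follows from the Bernstein and DKW inequalities and $n\le e^{d/C_0}$. The bound on $X$ is standard and gives the upper bounds on $m_U$ and $V_U$. For the lower bound, a slab $\{x:|v^Tx-s|\le\alpha_0/4\}$ with $\|v\|=1$ has Gaussian mass at most $\alpha_0/4$. Slabs have VC dimension $O(d)$, so w.h.p.\ each of these slabs contains at most $\alpha_0n/2\le h/2$ samples. The distribution defining $V_U$ then gives it mass at most $5/8$, whence $V_U\succeq\frac38(\alpha_0/4)^2I$.
\end{proof}

Next we separate a Mahalanobis distance into the squared radius and a perturbation. Put
\[
\xi(x)=\Big(xx^T-\frac{\|x\|^2}{d}I,\;x\Big),\qquad \xi(U)=\sum_{i\in U}\xi(x_i).
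\]
For a pair $(m,V)$ let $a=\tr(V^{-1})/d$ and $\theta=(V^{-1}/a-I,\,-2V^{-1}m/a)$. The first component of $\theta$ has trace zero, so
\begin{equation}\label{linear}
(x-m)^TV^{-1}(x-m)=a\big(\|x\|^2+\langle\theta,\xi(x)\rangle\big)+m^TV^{-1}m .
\end{equation}
For two regular pairs, $\|V^{-1}-V'^{-1}\|_F\le C\|V-V'\|_F$ and $|a-a'|\le C\|V-V'\|_F/\sqrt d$. Therefore $\|\theta-\theta'\|\le C(\|V-V'\|_F+\|m-m'\|)$. Moreover $\theta=0$ at every pair $(0,sI)$. Write $\theta_U$ for the value at $(m_U,V_U)$. Since $V_U+m_Um_U^T=I+\frac1h\sum_{i\in U}(x_ix_i^T-I)$, on the event of Lemma~\ref{typical} we obtain
\begin{equation}\label{theta}
\|\theta_U\|\le\frac Cn\|\xi(U)\|,\qquad
\|\theta_U-\theta_{U'}\|\le\frac Cn\Big(\|\xi(U)-\xi(U')\|+\sum_{i\in U\sd U'}|t_i|\Big).
\end{equation}
The first bound holds in the same way for any $h$ vectors whose mean and covariance are regular.

To control sums of $\xi$, we use concentration on products of spheres \citep{ledoux2001}. Suppose the rows of $Y$ are independent and uniform on centered spheres in $\mathbb R^d$ with squared radii in $[d/2,2d]$, and $f$ is $L$-Lipschitz in Frobenius norm. Then
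\begin{equation}\label{conc}
\mathbb P\big(|f(Y)-\operatorname{median}f|>CL\sqrt u\big)\le2e^{-u}.
\end{equation}
Recall also that an $L$-Lipschitz real function on a subset extends to an $L$-Lipschitz function on the whole product.

\begin{lemma}\label{sphere}
Let $Y$ be as above, with at most $j$ rows $y_i$. Fix $\sigma_i\in\{0,\pm1\}$, a pair $\theta$, and $u\ge d$. Put $(A,b)=\sum_i\sigma_i\xi(y_i)$ and $\omega=\sqrt{(j+u)u}$. With probability at least $1-Ce^{-u}$,
\[
|\langle\theta,(A,b)\rangle|\le C\|\theta\|\omega,\quad
\|A\|_{\op}+\|b\|\le C\omega,\quad
\|Y\|_{\op}^2\le C(j+u),\quad
\|(A,b)\|\le C(d\sqrt j+\omega).
\]
\end{lemma}

\begin{proof}
Let $g$ be standard Gaussian and $z=\sqrt d\,g/\|g\|$. For a traceless matrix $B$ we have $z^TBz=\mathbb E[g^TBg\mid z]$. By Jensen's inequality, $z^TBz$ is centered with sub-exponential norm at most $C\|B\|_F$. Also $z$ is sub-Gaussian. Thus each $\langle\theta,\xi(y_i)\rangle$ is centered with sub-exponential norm at most $C\|\theta\|$, and Bernstein's inequality gives the first bound.

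Apply it with $Cu$ in place of $u$ to $(vv^T,0)$ and $(0,v)$, where $v$ ranges over a $1/4$-net of the unit sphere. This gives the second bound. With all $\sigma_i=1$ it gives $\|Y\|_{\op}^2\le2j+C\omega$, which is the third.

On the set where the third bound holds, $Y\mapsto\|(A,b)\|$ is $C\sqrt{j+u}$-Lipschitz. Since $\mathbb E\|(A,b)\|^2\le Cjd^2$, its Lipschitz extension has median at most $Cd\sqrt j$. Now use (\ref{conc}).
\end{proof}

The next lemma explains the definition of $k(S)$. A Hamming ball of radius $k$ contains about $(n/k)^k$ subsets, while a ball in our distance contains only $e^{Ck}$. The proof is the classical generating-function bound for partitions into distinct parts.

\begin{lemma}\label{count}
Suppose the radii satisfy Lemma~\ref{typical}, and let $k\ge\sqrt{dn}$. There are at most $e^{Ck}$ sets $T$ with $w(T)\le2k^2/n$, and each has $|T|\le Ck$. For any $j\ge1$, at most $e^{C\sqrt{jk}}$ of them have $|T|\le j$.
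\end{lemma}

\begin{proof}
For $\ell\ge\sqrt{dn}$, at most $C\ell$ indices have $|t_i-\tau|\le\ell/n$. Taking $\ell=k$ gives $|T|\le Ck+2k$. Summing over the multiples of $\ell$ gives $\sum_ie^{-n|t_i-\tau|/\ell}\le C\ell$. Hence for $y\in(0,1]$,
\[
\sum_{T\subseteq[n]}y^{|T|}e^{-nw(T)/\ell}=\prod_i\big(1+ye^{-n|t_i-\tau|/\ell}\big)\le e^{Cy\ell}.
\]
The choice $y=1$, $\ell=k$ proves the first count, and also the second when $j\ge k$. If $\epsilon=j/k<1$, take $y=\epsilon^2$ and $\ell=k/\epsilon$. The count is then at most $\exp(C\epsilon k+2\epsilon k\log(1/\epsilon))\le\exp(C\sqrt\epsilon\,k)$.
\end{proof}

\begin{lemma}\label{uniform}
W.h.p.\ $\|\xi(\Ss)\|\le Cd\sqrt n$, and the following hold for all $S$ and $S'$, where $k=k(S)$ and $K=\max\{k(S),k(S')\}$:
\begin{align}
&|S\sd\Ss|+\sum_{i\in S\sd\Ss}|t_i|\le Ck,\qquad \|\xi(S\setminus\Ss)\|+\|\xi(\Ss\setminus S)\|\le C(d\sqrt k+k),\label{u1}\\
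&|\langle\theta_{S\cap\Ss},\xi(S)-\xi(\Ss)\rangle|\le Ck\,\|\theta_{S\cap\Ss}\|,\label{u2}\\
&\dist(S,S')\le\frac Cn\sqrt{K(|S\sd S'|+d)},\qquad \err(S)\le\frac{Ck}{n}.\label{u3}
\end{align}
\end{lemma}

\begin{proof}
Condition on radii satisfying Lemma~\ref{typical}. Lemma~\ref{sphere} with $j=n$ and $u=d$ bounds $\xi(\Ss)$. The first part of (\ref{u1}) follows from Lemma~\ref{count}, $|\tau|\le C$ and $k\le Cn$.

For each $\bar k=2^l\sqrt{dn}$ with $l\ge0$, at most $e^{C\bar k}$ subsets have $k(S)\in(\bar k/2,\bar k]$. Apply Lemma~\ref{sphere} to the points of $S\sd\Ss$, with $j$ and $u$ large multiples of $\bar k$, and take a union bound. The total failure probability is at most $C\sum_{\bar k}e^{-\bar k}\le Ce^{-d}$. This gives the rest of (\ref{u1}). It also gives (\ref{u2}), because $\theta_{S\cap\Ss}$ is conditionally independent of the points of $S\sd\Ss$.

For (\ref{u3}), the set $T=S\sd S'$ has $w(T)\le2K^2/n$. Round $K$ and $j=|T|+d\le CK$ up to the form $2^ld$. By Lemma~\ref{count} and Lemma~\ref{sphere} with $u=C\sqrt{jK}$, a union bound gives $\|\sum_{i\in T}x_ix_i^T\|_{\op}\le C\sqrt{jK}$ for all such $T$. The failure probabilities again sum to $Ce^{-d}$. So the second moments of $S$ and $S'$ differ by at most $C\sqrt{jK}/n$, and by Cauchy--Schwarz so do their means. Since the means are bounded, the bound on $\dist$ follows.

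It remains to show $\err(\Ss)\le C\sqrt{d/n}$, for then the choice $S'=\Ss$ bounds $\err(S)$. By Lemma~\ref{sphere} with $j=n$ and $u=d$, both $\|m_{\Ss}\|$ and $\|V_{\Ss}-sI\|_{\op}$ are at most $C\sqrt{d/n}$, where $s=\sum_{i\in\Ss}r_i/(hd)$. Let $G_n$ and $G$ be the empirical and true distribution functions of $r_i/d$. Then $\alpha s=\int_0^2(\alpha-G_n)_+$ and $\alpha\kappa=\int_0^2(\alpha-G)_+$, so $|s-\kappa|\le C\sqrt{d/n}$.
\end{proof}

We can now prove the key lemma, which measures the progress of one step. As in \citet{yuan2020}, the selected subset has no more current loss than $\Ss$. Its excess in radius must therefore be paid for by the perturbation in (\ref{linear}). We split the perturbation into a part that is independent of the exchanged points and a remainder. The first part costs $\sqrt{dn}$, and the second, which contains the self-influence, costs $d^{3/2}$.

\begin{lemma}\label{key}
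W.h.p., for every $S$,
\[
k(\Phi(S))\le\frac12\,k(S)+C\big(\sqrt{dn}+d^{3/2}\big).
\]
\end{lemma}

\begin{proof}
Let $S'=\Phi(S)$, $U=S'\cap\Ss$ and $K=\max\{k(S),k(S')\}$. The selection rule gives $\sum_{i\in S'}D_S(x_i)\le\sum_{i\in\Ss}D_S(x_i)$. By (\ref{excess}) and (\ref{linear}),
\begin{align*}
\sqrt d\,w(S'\sd\Ss)&\le-\langle\theta_S,\xi(S')-\xi(\Ss)\rangle\\
&\le\underbrace{|\langle\theta_U,\xi(S')-\xi(\Ss)\rangle|}_{\mathcal T_1}+\underbrace{\|\theta_S-\theta_U\|\,\|\xi(S')-\xi(\Ss)\|}_{\mathcal T_2}.
\end{align*}
From (\ref{theta}), Lemma~\ref{uniform} and $K\le Cn$ we get $\|\theta_U\|\le C(d\sqrt n+K)/n$. So (\ref{u2}) gives $\mathcal T_1\le CK(d\sqrt n+K)/n$. Comparing both $\theta_S$ and $\theta_U$ with $\theta_{\Ss}$ by (\ref{theta}) and (\ref{u1}) gives $\mathcal T_2\le C(d\sqrt K+K)^2/n$. Since $nd\le K\sqrt{dn}$ and $d$ is large,
\[
k(S')^2\le CK\big(\sqrt{dn}+d^{3/2}\big)+\frac{CK^2}{\sqrt d}\le\frac{K^2}{4}+C\big(\sqrt{dn}+d^{3/2}\big)^2 .
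\]
Thus $k(S')\le K/2+C(\sqrt{dn}+d^{3/2})$. This implies the lemma whether $K$ equals $k(S)$ or $k(S')$.
\end{proof}

Iterating the lemma gives the first guarantee.

\begin{theorem}\label{main}
Under Assumption~\ref{a1}, w.h.p.\ the following holds for every start $S_0$, which may depend on the data. For all $t\ge\log_2n$,
\[
|S_t\sd\hat S|\le C\big(\sqrt{dn}+d^{3/2}\big),\qquad
\err(S_t)\le C\Big(\sqrt{\frac dn}+\min\Big\{1,\frac{d^{3/2}}n\Big\}\Big).
\]
In particular these bounds hold for every stable subset.
\end{theorem}

\begin{proof}
By Lemma~\ref{key} and $k(S_0)\le Cn$, we have $k(S_t)\le C2^{-t}n+C(\sqrt{dn}+d^{3/2})$. Also $k(S_t)\le Cn$. A stable subset, such as $\hat S$, is a constant run and obeys the same bounds. Now apply (\ref{u1}) and (\ref{u3}).
\end{proof}

One step takes time $O(nd^2)$, so this accuracy is reached in time $O(nd^2\log n)$. When $n\ge d^2$, the theorem places $S_t$ and $\hat S$ within $C\sqrt{d/n}$ of the truth. For $n\gg d^2$ they are in fact much closer to each other than that. The reason is that all late iterates rank the points near the boundary of $\Ss$ by almost the same score.

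\begin{theorem}\label{equiv}
Under Assumption~\ref{a1}, let $n\ge d^2$ and $\rho=d/\sqrt n+1/\sqrt d$. W.h.p., for every start and all $t\ge1+\log_2n$,
\[
\dist(S_t,\hat S)\le C\rho^{1/8}\sqrt{d/n}.
\]
\end{theorem}

\begin{proof}
Put $K=\sqrt{dn}$ and $\gamma=\rho^{1/4}$. Both $S_t$ and $\hat S$ have the form $S'=\Phi(S)$ with $k(S),k(S')\le CK$. We show that any two such sets differ in at most $C\gamma K$ points. The theorem then follows from (\ref{u3}), since $d\le\rho K$. We may assume that $\gamma$ is below a small constant, as otherwise (\ref{u1}) suffices.

Let $b=K/\gamma$. Since $\gamma\ge d^{-1/8}$, we have $b/n\le d^{-3/8}$ and $b\le d\sqrt n$. Define
\[
B=\{i:|F(t_i)-\alpha|\le b/n\},\qquad U=\{i:F(t_i)<\alpha-b/n\}.
\]
By Lemma~\ref{typical}, $U\subseteq\Ss\subseteq U\cup B$ and $|B|\le Cb$. Also $|t_i|\le C$ on $B$, and $|t_i-\tau|\ge cb/n$ off $B$. As $w(S'\sd\Ss)\le CK^2/n$, the sets $S'$ and $U$ differ in at most $CK^2/b=C\gamma K$ points outside $B$.

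By (\ref{linear}), $S'$ is a sublevel set of the scores $s_i(S)=t_i+\langle\theta_S,\xi(x_i)\rangle/\sqrt d$. On $B$ we compare these with scores that do not depend on $S$:
\[
s_i=t_i+\langle\theta_U,\xi(z_i)\rangle/\sqrt d,\qquad z_i=\sqrt d\,x_i/\|x_i\|.
\]
Lemma~\ref{sphere} and a union bound over $\sigma\in\{0,\pm1\}^B$ give, w.h.p., $\max_\sigma\|\sum_{i\in B}\sigma_i\xi(x_i)\|\le C(d\sqrt b+b)$. With (\ref{theta}) and Lemma~\ref{uniform}, this yields $\|\theta_S-\theta_U\|\le C(d\sqrt b+b)/n$ and $\|\theta_U\|\le Cd/\sqrt n$.

For $i\in B$, the two components of $\xi(x_i)$ are those of $\xi(z_i)$ multiplied by factors $1+O(d^{-1/2})$. Given the radii and the points of $U$, the variables $\langle\theta_U,\xi(x_i)-\xi(z_i)\rangle$ are therefore independent with sub-exponential norm at most $C\|\theta_U\|/\sqrt d$. W.h.p.\ their absolute values sum to at most $Cb\|\theta_U\|/\sqrt d$. Altogether,
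\[
\sum_{i\in B}|s_i(S)-s_i|\le\frac{C(d^2b+b^2)}{n\sqrt d}+\frac{Cb}{\sqrt n}\le\frac{C\rho b^2}{n}=\frac{C\gamma^2K^2}{n}.
\]
Hence at most $C\gamma K$ points of $B$ have $|s_i(S)-s_i|>\gamma K/n$.

Now condition instead on the set $B$ and on all points outside it. The pairs $(t_i,z_i)$, $i\in B$, are i.i.d.\ with independent components, and $t_i$ has density at most $Cn/b$. So the $s_i$ are i.i.d.\ with the same density bound. By the DKW inequality, w.h.p.\ every interval of length $2\gamma K/n$ contains at most $C\gamma K+C\sqrt{bd}\le C\gamma K$ of them.

It follows that $S'$ differs in at most $C\gamma K$ points from a set of the form $U\cup\{i\in B:s_i\le s\}$. Sets of this form are nested, and those that occur have size within $C\gamma K$ of $h$. So any two that occur differ in at most $C\gamma K$ points, which completes the proof.
\end{proof}

\begin{remark}
The fixed-dimensional theory of the MCD uses uniform laws of large numbers over ellipsoids \citep{cator2012}. That class has VC dimension of order $d^2$, so a direct extension needs $n\gg d^2$ and has deviations of order $d/\sqrt n$. Lemma~\ref{count} replaces it by a much smaller family that depends on the radii alone. This is why Theorem~\ref{main} reaches $n\gg d^{3/2}$, and why it has the rate $\sqrt{d/n}$ once $n\ge d^2$.
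\end{remark}

\section{FAILURE OF CONCENTRATION STEPS}

We now show that the term $d^{3/2}/n$ cannot be removed, and that it comes from the algorithm and not from the estimator (\ref{mcd}). The setting and notation are those of Section~\ref{upper}.

\subsection{The Determinant as a Potential}

The idea is to compare how far the log-determinant can fall with how much each exchange must lower it. The first quantity is governed by $k(S)$. Define
\[
\Lambda(S)=\frac{n^2}{\sqrt d}\big(\log\det V_S-\log\det V_{\Ss}\big).
\]

\begin{lemma}\label{potential}
W.h.p., for every $S$, we have $c\,k(S)^2-Cnd\le\Lambda(S)\le C\,k(S)^2$.
\end{lemma}

\begin{proof}
Consider two $h$-tuples $(y_i)$ and $(y_i')$ with nonsingular covariances $V$ and $V'$. Let $D$ be the squared Mahalanobis distance of the first tuple. The average of $D(y_i)$ is $d$, and the average of $D(y_i')$ is at least $\tr(V^{-1}V')$. By concavity of $\log\det$,
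\begin{equation}\label{two}
\log\det V'-\log\det V\le\tr(V^{-1}V')-d\le\frac1h\sum_i\big(D(y_i')-D(y_i)\big).
\end{equation}

Condition on the radii and fix $S$. Write $k=k(S)$, $w=w(S\sd\Ss)$ and $U=S\cap\Ss$. Fix a bijection $\pi:S\setminus\Ss\to\Ss\setminus S$ and put $\bar x_i=\sqrt{r_{\pi(i)}/r_i}\,x_i$. Let $\bar V$ be the covariance of the hybrid tuple formed by the points of $U$ and the $\bar x_i$. We pass from $S$ to $\Ss$ through this tuple.

\emph{Changing the radii.} On the event of Lemma~\ref{typical}, the data matrices of $S$ and of the hybrid differ by at most $C\delta_0\sqrt n$ in operator norm. So the hybrid is regular if $\delta_0$ is small. For a regular pair and a unit vector $v$, the derivative of $r\mapsto D(\sqrt r\,v)$ is $v^TV^{-1}v-v^TV^{-1}m/\sqrt r$, which lies in $[c,C]$ for $r\ge d/2$. Note that $r_i\ge r_{\pi(i)}$. Applying (\ref{two}) in both directions and using (\ref{excess}), we get
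\begin{equation}\label{radial}
c\sqrt d\,w/n\le\log\det V_S-\log\det\bar V\le C\sqrt d\,w/n .
\end{equation}

\emph{Changing the directions.} Condition also on the points of $U$. The matrices $Y$ and $\bar Y$ with rows $x_{\pi(i)}$ and $\bar x_i$ are independent and uniform on the same product of spheres. For $Z$ in this product, form the tuple consisting of the points of $U$ and the rows of $Z$, and let $f(Z)$ be the log-determinant of its covariance. Let $\mathcal G$ be the set of $Z$ such that this tuple is regular, its sum of $\xi$ has norm at most $C(d\sqrt n+k)$, and $\|Z\|_{\op}^2\le Ck$.

Take $Z,Z'\in\mathcal G$. Their corresponding rows have equal norms, and there are at most $Ck$ rows. So their sums of $\xi$ differ by at most $C\sqrt k\|Z-Z'\|_F$. By (\ref{two}), (\ref{linear}) and (\ref{theta}),
\[
|f(Z)-f(Z')|\le\frac{C(d\sqrt n+k)\sqrt k}{n^2}\,\|Z-Z'\|_F .
\]
Extend $f|_{\mathcal G}$ to a function $\tilde f$ with the same Lipschitz constant. Apply (\ref{conc}) to $\tilde f(Y)$ and $\tilde f(\bar Y)$, which have the same median, and apply Lemma~\ref{sphere} to $Y$ and $\bar Y$. With $u$ a large multiple of $k$, we can take a union bound over $S$ as in Lemma~\ref{uniform}. On the resulting event and those of Lemmas~\ref{typical} and~\ref{uniform}, both $Y$ and $\bar Y$ lie in $\mathcal G$, and
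\begin{equation}\label{angular}
|\log\det\bar V-\log\det V_{\Ss}|\le Ck(d\sqrt n+k)/n^2 .
\end{equation}

Add (\ref{radial}) and (\ref{angular}), and recall that $nw=k^2-nd$. After multiplication by $n^2/\sqrt d$, the right side of (\ref{angular}) becomes $Ck\sqrt{dn}+Ck^2/\sqrt d$. The upper bound follows from $k\ge\sqrt{dn}$. The lower bound follows from Young's inequality, since $d$ is large.
\end{proof}

The second lemma says that a concentration step makes only exchanges that lower the determinant substantially.

\begin{lemma}\label{friction}
Let $n\le c_1d^2$ for a sufficiently small constant $c_1$. W.h.p., for every $S$,
\[
\Lambda(S)-\Lambda(\Phi(S))\ge c\,d^{3/2}\,|S\sd\Phi(S)| .
\]
\end{lemma}

\begin{proof}
Let $S'=\Phi(S)$ and let $\lambda_l\in[c,C]$ be the eigenvalues of $V_S^{-1/2}V_{S'}V_S^{-1/2}$. The average of $D_S$ over $S'$ is at most its average over $S$. This reads $\sum_l\lambda_l+D_S(m_{S'})\le d$. Hence, by regularity,
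\begin{align*}
\log\det V_S-\log\det V_{S'}&\ge\sum_l(\lambda_l-1-\log\lambda_l)+D_S(m_{S'})\\
&\ge c\big(\|V_S-V_{S'}\|_F^2+\|m_S-m_{S'}\|^2\big)
\ge\frac c{n^2}\Big\|\sum_{i\in S}x_ix_i^T-\sum_{i\in S'}x_ix_i^T\Big\|_F^2 .
\end{align*}
The lemma now follows from the claim below.
\end{proof}

The claim is a restricted isometry bound of the type studied by \citet{adamczak2011}. We give a short direct proof.

\begin{claim}
If $n\le c_1d^2$, then w.h.p.\ $\|\sum_{i\in T}\sigma_ix_ix_i^T\|_F^2\ge d^2|T|/16$ for all $T\subseteq[n]$ and all signs $\sigma_i\in\{\pm1\}$.
\end{claim}

\begin{proof}
Split $x_i=(y_i,z_i)$, where $y_i$ holds the first $\lfloor d/2\rfloor$ coordinates. For $j\ge1$ write $L=\log(en/j)$. W.h.p.\ every $\|y_i\|^2$ is at least $d/4$, and $\|\sum_{i\in T}y_iy_i^T\|_{\op}\le C(d+jL)$ for all $j$ and all $T$ of size $j$. Condition on such $y_i$.

For fixed $T$ and $\sigma$, the squared Frobenius norm of the block $\sum_{i\in T}\sigma_iy_iz_i^T$ has the law of $\sum_la_lg_l^2$. Here the $g_l$ are independent standard Gaussians, $0\le a_l\le C(d+jL)$, and $M:=\sum_la_l\ge jd^2/8$. Lemma 1 of \citet{laurent2000} states that $\mathbb P(\sum_la_lg_l^2\le M-2\|a\|\sqrt u)\le e^{-u}$. Since $\|a\|^2\le M\max_la_l$, the sum falls below $M/2$ with probability at most
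\[
\exp\big(-M/(16\max_la_l)\big)\le\exp\big(-c\min\{jd,\,d^2/L\}\big).
\]
There are at most $e^{2jL}$ signed sets of size $j$. We have $L\le1+2\log d$ and $jL^2\le2n\le2c_1d^2$. So for small $c_1$ and large $d$, the term $2jL$ is at most half of the exponent above. As $\min\{jd,d^2/L\}\ge d$, a union bound over the signed sets and over $j\le d^2$ finishes the proof.
\end{proof}

\subsection{Theoretical Guarantees}

The potential first shows that the exact MCD has no threshold other than $n\asymp d$.

\begin{theorem}\label{exact}
Under Assumption~\ref{a1}, w.h.p.\ $c\sqrt{d/n}\le\err(\hat S)\le C\sqrt{d/n}$.
\end{theorem}

\begin{proof}
Since $\Lambda(\hat S)\le0$, Lemma~\ref{potential} gives $k(\hat S)\le C\sqrt{dn}$, and (\ref{u3}) gives the upper bound. For the lower bound, let $\bar x\sim\mathcal N(0,I/n)$ be the mean of all samples. The vector $m_{\hat S}-\bar x$ is a function of the residuals $x_i-\bar x$, so it is independent of $\bar x$. Among balls of a given radius, the centered one has the largest Gaussian mass. Therefore
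$\mathbb P(\|m_{\hat S}\|\le\frac12\sqrt{d/n})\le\mathbb P(\|\bar x\|\le\frac12\sqrt{d/n})\le e^{-cd}$.
\end{proof}

The two lemmas together limit the total movement of a run.

\begin{theorem}\label{freeze}
Under Assumption~\ref{a1}, let $n\le c_1d^2$. W.h.p.\ every run satisfies $k(S_t)\le Ck(S_0)$ for all $t$, and
\[
\sum_{t\ge0}|S_t\sd S_{t+1}|\le\frac{Ck(S_0)^2}{d^{3/2}}\le\frac{Cn^2}{d^{3/2}} .
\]
\end{theorem}

\begin{proof}
The sequence $\Lambda(S_t)$ is nonincreasing and $nd\le k(S_0)^2$. Lemma~\ref{potential} then gives $k(S_t)\le Ck(S_0)$ and $\Lambda(S_0)-\Lambda(S_t)\le Ck(S_0)^2$. Now sum Lemma~\ref{friction} along the run.
\end{proof}

So a start at distance $k\ll d^{3/2}$ from the oracle moves only $o(k)$ points, and any bias built into it survives. This proves that Theorem~\ref{main} is sharp.

\begin{theorem}\label{sharp}
Under Assumption~\ref{a1}, w.h.p.
\[
\max_{S\text{ stable}}\err(S)\asymp\sqrt{\frac dn}+\min\Big\{1,\frac{d^{3/2}}n\Big\}.
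\]
If moreover $n\le c_2d^2$ for a small constant $c_2$, then w.h.p.\ some stable $S$ has $\dist(S,\hat S)\ge c\min\{1,d^{3/2}/n\}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{main}. For $n>c_2d^2$ the lower bound follows from Theorem~\ref{exact}, since $\hat S$ is stable. For $n\le c_2d^2$ we have $\sqrt{d/n}\le\min\{1,d^{3/2}/n\}$. Both assertions then follow if we find two stable subsets whose means differ by $c\min\{1,d^{3/2}/n\}$.

Let $\epsilon$ be a small constant and $j=\lfloor\epsilon\min\{n,d^{3/2}\}\rfloor$. Take $c_2=\min\{c_1,\epsilon^2/4\}$ and $C_0$ large in terms of $\epsilon$. Then $j\ge\sqrt{dn}$ and $d\le\epsilon j$. The constants in the rest of this proof do not depend on $\epsilon$.

Let $B$ consist of the $2j$ points whose radii have ranks $h-j+1,\dots,h+j$. By Lemma~\ref{typical} and the lower bound on the density, $|t_i-\tau|\le Cj/n$ on $B$. Form $S^+$ by adding to $\Ss\setminus B$ the $j$ points of $B$ with largest first coordinate, and form $S^-$ by adding the other $j$. Then $k(S^\pm)\le Cj$.

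Split $B$ into $j$ pairs $\{i,i'\}$ using only the radii. If $s$ is a median of the first coordinates $x_{i,1}$ over $B$, then
\[
h\,(m_{S^+}-m_{S^-})_1=\sum_{i\in B}|x_{i,1}-s|\ge\sum_{\{i,i'\}}|x_{i,1}-x_{i',1}| .
\]
Given the radii, these coordinates are independent with densities at most $C$. So the last sum is at least $cj$ with probability $1-e^{-cj}$.

Run the algorithm from $S^\pm$ to stable subsets $S^\pm_\infty$. By Theorem~\ref{freeze}, $k(S_\infty^\pm)\le Cj$ and $|S^\pm\sd S^\pm_\infty|\le Cj^2/d^{3/2}\le C\epsilon j$. By (\ref{u3}), $\dist(S^\pm,S_\infty^\pm)\le C\sqrt\epsilon\,j/n$. The means of $S_\infty^+$ and $S_\infty^-$ therefore differ by at least $(c-C\sqrt\epsilon)j/n$. Choosing $\epsilon$ small completes the proof.
\end{proof}

The starts in this proof are chosen adversarially. The last theorem shows that below $d^{3/2}$ the random starts of FAST-MCD fail as well. The covariance of $d+1$ points is nearly singular, so an elemental start trims heavily along one direction, and the run cannot undo this.

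\begin{theorem}\label{fast}
Let $d\to\infty$ with $n/d\to\infty$ and $n/d^{3/2}\to0$, and let $\alpha\in[\alpha_0,1-\alpha_0]$. Use a fixed number $R$ of elemental starts. For every $\delta>0$ there is $p=p(\delta,R,\alpha_0)>0$ such that, for all large $d$, with probability at least $1-\delta$ every subset $S$ visited in any of the runs satisfies
\[
\lambda_{\min}(V_S)\le(1-p)\,\lambda_{\max}(V_S).
\]
Hence no scalar multiple of the FAST-MCD covariance is consistent in operator norm, while $\err(\hat S)\to0$ in probability.
\end{theorem}

\begin{proof}
By a union bound it suffices to treat one start $J$, with $|J|=d+1$. Let $\bar m$ be the mean of its points and $W=\sum_{i\in J}(x_i-\bar m)(x_i-\bar m)^T$. Then $W$ is a $d\times d$ Wishart matrix with $d$ degrees of freedom, independent of $\bar m\sim\mathcal N(0,I/(d+1))$. Let $\lambda$ be its least eigenvalue and $v$ a corresponding unit eigenvector. The start $S_0$ consists of the $h$ points with smallest
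\[
q(x)=\lambda\,(x-\bar m)^TW^{-1}(x-\bar m).
\]

For a fresh sample $x$, let $e$ be the unit vector along $x-\bar m$. Then $q(x)$ is the product of $d\lambda$, $\|x-\bar m\|^2/d$ and $e^TW^{-1}e$. The first factor converges in distribution \citep{edelman1988}, the second tends to $1$, and the third has the law of $1/\chi_1^2$. So $q(x)$ is bounded in probability. Let $q_\alpha$ be its $\alpha$-quantile given the points of $J$. Since $\mathbb P(q_\alpha>A)\le\mathbb P(q(x)>A)/\alpha_0$, we can choose a constant $A$ so that $q_\alpha\le A$ with probability as close to one as desired. Also $v^T\bar m\to0$ and $\lambda\to0$ in probability.

Condition on the points of $J$, with $q_\alpha\le A$. Put $y=(v^T(x-\bar m))^2$. In the eigenbasis of $W$ we see that $q(x)=y+\zeta$, where $\zeta\ge0$ is independent of $y$. The function $\phi(s)=\mathbb P(s+\zeta\le q_\alpha)$ is nonincreasing, vanishes for $s>A$, and has $\mathbb E\phi(y)=\alpha$. With $y'$ an independent copy of $y$,
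\[
\operatorname{Cov}(y,\phi(y))=-\mathbb E\big[(y'-y)_+(\phi(y)-\phi(y'))\big]\le-\alpha\,\mathbb P(y'>A+1)\le-2\alpha p,
\]
where $2p=\mathbb P(\chi_1^2>A+1)$. Since $\mathbb Ey=1+o_P(1)$, we get $\mathbb E[y\,\mathbf 1\{q(x)\le q_\alpha\}]\le\alpha(1-2p)+o_P(1)$.

Let $Q=\{i\notin J:q(x_i)\le q_\alpha\}$ and $y_i=(v^T(x_i-\bar m))^2$. By Chebyshev's inequality and $d=o(n)$, we have $|Q|=h+o_P(n)$ and $\frac1h\sum_{i\in Q}y_i\le1-2p+o_P(1)$. Outside $J$, both $Q$ and $S_0$ are sublevel sets of $q$, so $|Q\sd S_0|=o_P(n)$. By Theorem~\ref{freeze}, $\sup_t|Q\sd S_t|=o_P(n)$. Moreover $\sum_{i\in J}y_i=\lambda$ and $\sum_{i\notin J}y_i^2=O_P(n)$. The Cauchy--Schwarz inequality now gives, uniformly in $t$,
\[
v^TV_{S_t}v\le\frac1h\sum_{i\in S_t}y_i\le1-2p+o_P(1).
\]
On the other hand, Lemma~\ref{typical} gives $\tr(V_S)/d=1+O(d^{-1/2})$ for all $S$. This proves the eigenvalue bound. The statement about $\hat S$ is Theorem~\ref{exact}.
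\end{proof}

\begin{remark}
We compare these results with the earlier ones. The negative results of \citet{hawkins2002} and \citet{olive2017} rest on a bounded number of steps, and so could in principle be escaped by iterating longer. Theorem~\ref{fast} allows any number of steps. The positive results of \citet{butler1993} and \citet{cator2012} concern the global minimizer in fixed dimension. Theorems~\ref{main} and~\ref{equiv} concern what the algorithm computes, and they give the dependence on $d$. Along any sequence satisfying Assumption~\ref{a1} with $d\to\infty$, the stable subsets are uniformly consistent exactly when $n/d^{3/2}\to\infty$. They are all within $o(\sqrt{d/n})$ of the MCD when $n/d^2\to\infty$, and this fails when $n\le c_2d^2$.
\end{remark}

\begin{remark}
Our results are for Gaussian samples without contamination, which is the reference model at which the MCD is calibrated. We do not treat other radial laws, fixed dimension, or the reweighted estimator. The lower bound for $d^{3/2}\lesssim n\lesssim d^2$ is for the worst start, and we have not determined whether elemental starts attain it in that range.
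\end{remark}

\begin{thebibliography}{99}

\bibitem[Adamczak et al.(2011)]{adamczak2011}
R.~Adamczak, A.~Litvak, A.~Pajor, and N.~Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. \emph{Constructive Approximation}, 34, 2011.

\bibitem[Bernholt and Fischer(2004)]{bernholt2004}
T.~Bernholt and P.~Fischer. The complexity of computing the MCD-estimator. \emph{Theoretical Computer Science}, 326, 2004.

\bibitem[Bhatia et al.(2015)]{bhatia2015}
K.~Bhatia, P.~Jain, and P.~Kar. Robust regression via hard thresholding. In \emph{NeurIPS}, 2015.

\bibitem[Butler et al.(1993)]{butler1993}
R.~W. Butler, P.~L. Davies, and M.~Jhun. Asymptotics for the minimum covariance determinant estimator. \emph{Annals of Statistics}, 21, 1993.

\bibitem[Cator and Lopuha\"a(2012)]{cator2012}
E.~A. Cator and H.~P. Lopuha\"a. Central limit theorem and influence function for the MCD estimators at general multivariate distributions. \emph{Bernoulli}, 18(2):520--551, 2012.

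\bibitem[Cerioli et al.(2026)]{cerioli2026}
A.~Cerioli, D.~Perrotta, and F.~Torti. Calibration of robust covariance estimation under heavy tails. arXiv:2610.34622, 2026.

\bibitem[Devlin et al.(1981)]{devlin1981}
S.~J. Devlin, R.~Gnanadesikan, and J.~R. Kettenring. Robust estimation of dispersion matrices and principal components. \emph{Journal of the American Statistical Association}, 76, 1981.

\bibitem[Edelman(1988)]{edelman1988}
A.~Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 9, 1988.

\bibitem[Hardin and Rocke(2005)]{hardin2005}
J.~Hardin and D.~M. Rocke. The distribution of robust distances. \emph{Journal of Computational and Graphical Statistics}, 14, 2005.

\bibitem[Hawkins and Olive(2002)]{hawkins2002}
D.~M. Hawkins and D.~J. Olive. Inconsistency of resampling algorithms for high-breakdown regression estimators and a new algorithm (with discussion). \emph{Journal of the American Statistical Association}, 97, 2002.

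\bibitem[Hubert et al.(2012)]{hubert2012}
M.~Hubert, P.~J. Rousseeuw, and T.~Verdonck. A deterministic algorithm for robust location and scatter. \emph{Journal of Computational and Graphical Statistics}, 21, 2012.

\bibitem[Laurent and Massart(2000)]{laurent2000}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28, 2000.

\bibitem[Ledoux(2001)]{ledoux2001}
M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[Li and Jin(2026)]{li2026}
C.~Li and B.~Jin. Initial subset-size selection for minimum covariance determinant estimation. arXiv:2611.12266, 2026.

\bibitem[Lopuha\"a(1999)]{lopuhaa1999}
H.~P. Lopuha\"a. Asymptotics of reweighted estimators of multivariate location and scatter. \emph{Annals of Statistics}, 27, 1999.

\bibitem[Olive(2017)]{olive2017}
D.~J. Olive. \emph{Robust Multivariate Analysis}. Springer, 2017.

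\bibitem[Rousseeuw(1985)]{rousseeuw1985}
P.~J. Rousseeuw. Multivariate estimation with high breakdown point. In \emph{Mathematical Statistics and Applications}, volume B. Reidel, 1985.

\bibitem[Rousseeuw and Van Driessen(1999)]{rousseeuw1999}
P.~J. Rousseeuw and K.~Van Driessen. A fast algorithm for the minimum covariance determinant estimator. \emph{Technometrics}, 41, 1999.

\bibitem[Rousseeuw and van Zomeren(1990)]{rousseeuw1990}
P.~J. Rousseeuw and B.~C. van Zomeren. Unmasking multivariate outliers and leverage points. \emph{Journal of the American Statistical Association}, 85, 1990.

\bibitem[Shen and Sanghavi(2019)]{shen2019}
Y.~Shen and S.~Sanghavi. Learning with bad training data via iterative trimmed loss minimization. In \emph{ICML}, 2019.

\bibitem[Silva-S\'anchez and Lederman(2025)]{silva2025}
D.~Silva-S\'anchez and R.~R. Lederman. An observation on Lloyd's $k$-means algorithm in high dimensions. arXiv preprint, 2025.

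\bibitem[Slonim et al.(2013)]{slonim2013}
N.~Slonim, E.~Aharoni, and K.~Crammer. Hartigan's $K$-means versus Lloyd's $K$-means: is it time for a change? In \emph{IJCAI}, 2013.

\bibitem[Yuan and Liang(2020)]{yuan2020}
H.~Yuan and Y.~Liang. Learning entangled single-sample distributions via iterative trimming. In \emph{AISTATS}, 2020.

\end{thebibliography}

\end{document}
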